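\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tg}{\tilde g}
\DeclareMathOperator{\Fl}{Fl}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Optimal rates of metastability for the proximal point algorithm in CAT(0) spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Leu\c stean and Sipo\c s obtained a rate of metastability for the proximal point algorithm in CAT(0) spaces, in terms of a modulus of total boundedness $\alpha$, a bound on the distance to a minimizer and two moduli for the weights. We show that, whatever the weights, it suffices to iterate $n\mapsto n+g(n)$ at most $\alpha(k)-1$ times. We then determine, for every $\alpha$, the optimal number of iterations up to an absolute constant factor. The upper bound rests on an area estimate, which also gives rates and strong convergence in spaces that are not locally compact. The lower bound is realized on intervals and two-dimensional cones, for any prescribed weights with divergent sum.
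\end{abstract}

\section{Introduction}

The proximal point algorithm of Martinet \cite{Mar70}, Rockafellar \cite{Roc76} and Br\'ezis and Lions \cite{BreLio78} can be used to minimize convex functions even in the absence of a linear structure. Let $X$ be a complete CAT(0) space and let $f:X\to(-\infty,+\infty]$ be convex, lower semicontinuous (lsc) and proper. For $\gamma>0$, Jost's resolvent \cite{Jos95} is the mapping
$$J_{\gamma f}(u):=\argmin_{y\in X}\left[\gamma f(y)+\frac12d^2(u,y)\right].$$
The algorithm with starting point $x\in X$ and positive weights $(\gamma_n)$ is
$$x_0:=x,\qquad x_{n+1}:=J_{\gamma_nf}x_n.$$
Ba\v c\'ak established its weak convergence, with the following consequence.

\begin{theorem}[{\cite[Remark 1.7]{Bac13}}]\label{bacak}
If $f$ has a minimizer, $\sum_n\gamma_n=\infty$ and $X$ is locally compact, then $(x_n)$ converges strongly to a minimizer of $f$.
\end{theorem}

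Finding the quantitative content of such statements is the object of proof mining \cite{Koh08}. A computable rate of convergence is in general not available, so one looks for a {\it rate of metastability}, in the terminology of Tao \cite{Tao08}. This is a functional $\Phi$ such that for all $k\in\N$ and $g:\N\to\N$ some $N\le\Phi(k,g)$ satisfies
\begin{equation}\label{meta}
d(x_i,x_j)\le\frac1{k+1}\quad\text{for all }i,j\in[N,N+g(N)].
\end{equation}

Leu\c stean and Sipo\c s \cite[Theorem 3.5]{LeuSip17} computed such a rate for Theorem~\ref{bacak}, using the analysis of Fej\'er monotone sequences by Kohlenbach, Leu\c stean and Nicolae \cite{KLN18}. Their rate depends on a modulus of total boundedness $\alpha$ for $X$, a bound $b$ on the distance from $x$ to a minimizer, a rate of divergence $\theta$ for $\sum_n\gamma_n$ and a majorant $M$ of the weights. It consists of $\alpha(4k+3)$ iterations of a function built from $g$, $b$, $\theta$ and $M$. Their later rate \cite[Theorem 4.1]{LeuSip18} has the same shape and uses the same kinds of data. The method has since been extended to more general distances \cite{Pis23}, to continuous time \cite{FrePis26} and to stochastic algorithms \cite{NPP26}.

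A separate line of work concerns the self-contracted curves of Daniilidis, Ley and Sabourau \cite{DLS10}. Proximal sequences are self-contracted, as shown in \cite{DDDL15} for Euclidean spaces and by Ohta \cite{Oht17} for CAT(0) spaces. Bounded self-contracted curves have finite length under additional geometric hypotheses, for instance local compactness together with local extendability of geodesics \cite{DDDL15,Oht17,Zol18,LOZ19}. We shall see that proximal sequences may have infinite length in the generality of Theorem~\ref{bacak}.

\medskip

In this paper we determine the best possible form of the theorem of Leu\c stean and Sipo\c s, up to a constant factor in the number of iterations. Write $\tg(n):=n+g(n)$. Our main result, Theorem~\ref{main}, says that $\tg^{(\Lambda)}(0)$ is a rate of metastability for arbitrary positive weights, where
$$\Lambda=\min\left\{\alpha(k)-1,\ \left\lfloor2b_\alpha(k+1)+128\inf_{l\ge k}\alpha(l)\Big(\frac{k+1}{l+1}\Big)^2\right\rfloor\right\}$$
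and $b_\alpha:=\min\{b,\inf_l\alpha(l)/(l+1)\}$. The first term comes quickly from self-contractedness. The second expresses the fact that a displacement which does not bring the sequence closer to a minimizer forces the space to have a definite amount of area nearby. This also lets us replace total boundedness by a weaker condition on area. Theorem~\ref{optimal} shows that $\lfloor2^{-16}\Lambda\rfloor$ iterations are necessary, apart from a trivial case, even for rates that may depend on the whole sequence of weights. Section~\ref{sec-prelim} collects the properties of the algorithm that we use, Section~\ref{sec-upper} contains the upper bounds and Section~\ref{sec-lower} the lower bounds.

It remains to fix the quantitative notions. We write $\N=\{0,1,\ldots\}$ and $\N^*=\N\setminus\{0\}$. For indices $m\le n$, $[m,n]$ stands for $\{m,\ldots,n\}$, and $\tg^{(m)}$ is the $m$-th iterate of $\tg$. A {\it rate of divergence} for $\sum_n\gamma_n$ is a function $\theta:\N\to\N$ with $\sum_{n=0}^{\theta(P)}\gamma_n\ge P$ for all $P\in\N$. For a subset $S$ of a metric space and $\delta>0$, let
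$$\cH^2_\delta(S):=\inf\Big\{\sum_{n\in\N}(\diam U_n)^2\ \Big|\ S\subseteq\bigcup_{n\in\N}U_n,\ \diam U_n\le\delta\Big\}.$$
Thus $\cH^2:=\sup_\delta\cH^2_\delta$ is the (unnormalized) two-dimensional Hausdorff measure.

\begin{definition}
Let $S$ be a nonempty subset of a metric space.
\begin{enumerate}[(i)]
\item $\alpha:\N\to\N^*$ is a {\em modulus of total boundedness} for $S$ \cite{Ger08} if, for every $k$, any list of $\alpha(k)+1$ points of $S$ has two entries at distance at most $\frac1{k+1}$.
\item $A:\N\to[0,\infty)$ is a {\em modulus of area} for $S$ if $\cH^2_{1/(k+1)}(S)\le A(k)$ for every $k$.
\end{enumerate}
\end{definition}

Every totally bounded set has a modulus of area, and so does every set with $\cH^2(S)<\infty$. The latter need not be totally bounded: glue at a vertex infinitely many Euclidean triangles of diameter $1$ with summable areas.

Finally, the {\it number of fluctuations} $\Fl(k)$ of $(x_n)$ is the supremum of the $m\in\N$ for which there are indices
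\begin{equation}\label{fluct}
i_1<j_1\le i_2<j_2\le\dots\le i_m<j_m\quad\text{with}\quad d(x_{i_s},x_{j_s})>\frac1{k+1}\ \text{ for all }s.
\end{equation}

\section{Preliminaries on resolvents and proximal sequences}\label{sec-prelim}

From now on $X$, $f$ and $(x_n)$ are as at the beginning of the Introduction. The weights are arbitrary unless stated otherwise, and $\sigma_n:=\sum_{i<n}\gamma_i$.

We use the following standard facts \cite{BriHae99,Bac14}. For all $u,u',y,y',z\in X$ and $0\le t\le1$,
\begin{align}
d^2(u,(1-t)y+tz)&\le(1-t)d^2(u,y)+td^2(u,z)-t(1-t)d^2(y,z),\label{cat}\\
d^2(u,y')+d^2(y,u')&\le d^2(u,y)+d^2(u',y')+2d(u,u')d(y,y').\label{quad}
\end{align}
If $K\subseteq X$ is nonempty, closed and convex, then $d(\cdot,K)$ is convex and the nearest point projection $P_K$ is well defined and nonexpansive. The resolvents are also nonexpansive \cite[Lemma 4]{Jos95}. The next inequality is well known.

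\begin{lemma}
If $y=J_{\gamma f}u$, then for all $z\in X$,
\begin{equation}\label{res}
2\gamma(f(y)-f(z))\le d^2(u,z)-d^2(y,z)-d^2(u,y).
\end{equation}
\end{lemma}
\begin{proof}
Compare the values of $\gamma f+\frac12d^2(u,\cdot)$ at $y$ and at $(1-t)y+tz$, using convexity and \eqref{cat}. Divide by $t$ and let $t\to0$.
\end{proof}

For the indicator function of $K$, this becomes
\begin{equation}\label{proj}
d^2(u,P_Ku)+d^2(P_Ku,z)\le d^2(u,z)\quad\text{for all }z\in K.
\end{equation}
Part (i) below is the self-contractedness property from \cite{DDDL15,Oht17}.

\begin{lemma}\label{basic}
\begin{enumerate}[(i)]
\item If $i\le j\le n$, then $d(x_j,x_n)\le d(x_i,x_n)$.
\item If $p$ is a minimizer of $f$ and $w$ lies on the segment from $x_n$ to $x_{n+1}$, then $d(x_{n+1},p)\le d(w,p)$. In particular, $(d(x_n,p))$ is nonincreasing.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) By the definition of the resolvent, $(f(x_n))$ is nonincreasing. For $i<n$ we thus have $f(x_n)\le f(x_{i+1})$, and \eqref{res} gives $d(x_{i+1},x_n)\le d(x_i,x_n)$.

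(ii) The set $K:=\{z\mid f(z)\le f(x_{n+1})\}$ is closed and convex and contains $p$. For $z\in K$, \eqref{res} gives $d(x_n,z)\ge d(x_n,x_{n+1})$, so
$$d(w,z)\ge d(x_n,x_{n+1})-d(x_n,w)=d(w,x_{n+1}).$$
Hence $P_Kw=x_{n+1}$, and we apply \eqref{proj}.
\end{proof}

The first estimate of the next lemma is from \cite{Bac13}. The second follows a Hilbert space argument; see \cite{BreLio78,Gul91}.

\begin{lemma}\label{rates}
Let $p$ be a minimizer of $f$ with $d(x,p)\le b$. For all $n\ge1$ and $\gamma>0$,
$$f(x_n)-f(p)\le\frac{b^2}{2\sigma_n},\qquad d(x_n,J_{\gamma f}x_n)\le\frac{\gamma b}{\sigma_n}.$$
\end{lemma}
\begin{proof}
Put $a_i:=d(x_i,x_{i+1})/\gamma_i$. Summing \eqref{res} with $z=p$, we get
\begin{equation}\label{sum}
\sum_{i<n}\Big(\gamma_i^2a_i^2+2\gamma_i(f(x_{i+1})-f(p))\Big)\le b^2.
\end{equation}
This gives the first estimate, as $(f(x_i))$ is nonincreasing.

Let $z:=J_{\gamma f}x_{i+1}$. We have
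$$\frac1\gamma d^2(x_{i+1},z)\le f(x_{i+1})-f(z)\le a_i\,d(x_{i+1},z).$$
The left inequality is \eqref{res} for the step from $x_{i+1}$ to $z$, tested at $x_{i+1}$. The right one is \eqref{res} for the step from $x_i$ to $x_{i+1}$, tested at $z$ and combined with the triangle inequality. Therefore $d(x_{i+1},J_{\gamma f}x_{i+1})\le\gamma a_i$. For $\gamma=\gamma_{i+1}$ we see that $(a_i)$ is nonincreasing and that $f(x_j)-f(x_{j+1})\ge\gamma_ja_j^2$ for $j\ge1$. Now \eqref{sum} yields
$$b^2\ge a_{n-1}^2\sum_{i<n}\Big(\gamma_i^2+2\gamma_i\sum_{i<j<n}\gamma_j\Big)=a_{n-1}^2\sigma_n^2,$$
and the second estimate follows.
\end{proof}

\section{Upper bounds for the proximal point algorithm}\label{sec-upper}

Our rates will come from bounds on $\Fl(k)$, through a standard observation (see Kohlenbach and Safarik \cite{KohSaf14}).

\begin{lemma}\label{fl-meta}
If $\Fl(k)\le m$, then for all $g:\N\to\N$ and $L\in\N$ there is an $N\in[L,\tg^{(m)}(L)]$ satisfying \eqref{meta}.
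\end{lemma}
\begin{proof}
The numbers $N_s:=\tg^{(s)}(L)$ are nondecreasing in $s$. If \eqref{meta} failed for each of $N_0,\ldots,N_m$, the intervals $[N_s,N_{s+1}]$ would supply $m+1$ fluctuations.
\end{proof}

A self-contracted sequence with a cluster point converges (cf.\ \cite{DLS10}). Our first bound is the counting version of this fact.

\begin{proposition}\label{packing}
Given indices as in \eqref{fluct}, put $j_0:=0$. Then the mutual distances of $x_{j_0},\ldots,x_{j_m}$ exceed $\frac1{k+1}$. Consequently, if $\alpha$ is a modulus of total boundedness for a set containing $(x_n)$, then $\Fl(k)\le\alpha(k)-1$.
\end{proposition}
\begin{proof}
For $s<t$ we have $j_s\le i_t<j_t$, so Lemma~\ref{basic}(i) gives $d(x_{j_s},x_{j_t})\ge d(x_{i_t},x_{j_t})>\frac1{k+1}$. It follows that $m+1\le\alpha(k)$.
\end{proof}

For the rest of the section we fix a minimizer $p$ of $f$ and set
$$r_n:=d(x_n,p),\qquad B:=\{z\in X\mid d(z,p)\le r_0\}.$$
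By Lemma~\ref{basic}(ii), the sequence stays in $B$. The key point is that whenever $d(x_i,x_j)$ exceeds the progress $r_i-r_j$, there is a two-parameter family of points near $x_j$.

\begin{lemma}\label{triangle}
Let $i<j$ and $0<e\le d(x_i,x_j)-(r_i-r_j)$. For all $0\le h\le v\le e/2$ there is a $z\in B$ with
$$d(z,p)=r_j-h\quad\text{and}\quad d(z,x_j)=v.$$
\end{lemma}
\begin{proof}
Since $d(x_i,x_j)\le r_i+r_j$, we have $e\le2r_j$, so $r:=r_j-h\ge0$. Let $P$ be the projection onto the closed ball of radius $r$ around $p$. If $d(w,p)\ge r$, then $Pw$ is the point at distance $r$ from $p$ on the segment from $p$ to $w$.

By Lemma~\ref{basic}(ii), the polygonal path through $x_i,x_{i+1},\ldots,x_j$ stays at distance at least $r_j$ from $p$. Its image under $P$ is therefore a connected subset of the sphere of radius $r$ around $p$. At the two ends of this image we have $d(Px_j,x_j)=h\le v$ and
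$$d(Px_i,x_j)\ge d(x_i,x_j)-(r_i-r)\ge e-h\ge v.$$
The intermediate value theorem provides $z$.
\end{proof}

We now count area by means of distance functions, in the spirit of the classical inequalities of Eilenberg and Besicovitch.

\begin{proposition}\label{area}
Let $k\in\N$ and $\eps:=\frac1{k+1}$. Let $B_k$ be the set of those $z\in B$ with $d(z,x_n)\le\eps/4$ for some $n$. Then
$$\Fl(k)\le2r_0(k+1)+32(k+1)^2\,\cH^2_{\eps/2}(B_k).$$
\end{proposition}
\begin{proof}
Take indices as in \eqref{fluct} and put $e_s:=\max\{0,\eps-(r_{i_s}-r_{j_s})\}$. As $(r_n)$ is nonincreasing, $0\le e_s\le\eps$ and
\begin{equation}\label{excess}
m\eps\le r_0+\sum_{s=1}^me_s\le r_0+\frac{m\eps}2+\frac1{2\eps}\sum_{s=1}^me_s^2.
\end{equation}
Let $(U_n)$ be a cover of $B_k$ by sets of diameter at most $\eps/2$, and let
$$S_s:=\{z\in B\mid d(z,x_{j_s})\le\eps/4\}\subseteq B_k.$$
By Proposition~\ref{packing}, points of $S_s$ and $S_t$, $s\ne t$, are more than $\eps/2$ apart. So each $U_n$ meets at most one of these sets.

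Define $T_s:X\to\R^2$ by
$$T_s(z):=\big(r_{j_s}-d(z,p),\ d(z,x_{j_s})\big).$$
Both coordinates are $1$-Lipschitz, so $T_s(U_n)$ lies in a square of side $\diam U_n$. If $e_s>0$, Lemma~\ref{triangle} shows that $T_s(S_s)$ contains the triangle $\{(h,v)\mid0\le h\le v\le e_s/4\}$. Comparing Lebesgue measures, we get, for every $s$,
$$\frac{e_s^2}{32}\le\sum_{n:\ U_n\cap S_s\ne\emptyset}(\diam U_n)^2.$$
Summing over $s$ and taking the infimum over covers gives $\sum_se_s^2\le32\,\cH^2_{\eps/2}(B_k)$. We insert this in \eqref{excess} and solve for $m$.
\end{proof}

For $b>0$ and $\alpha:\N\to\N^*$, define
\begin{equation}\label{hat}
b_\alpha:=\min\Big\{b,\ \inf_{l\in\N}\frac{\alpha(l)}{l+1}\Big\},\qquad
\hat\alpha(k):=\inf_{l\ge k}\alpha(l)\Big(\frac{k+1}{l+1}\Big)^2.
\end{equation}

\begin{proposition}\label{scales}
If $r_0\le b$ and $\alpha$ is a modulus of total boundedness for $B$, then
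$$\Fl(k)\le2b_\alpha(k+1)+128\,\hat\alpha(k).$$
\end{proposition}
\begin{proof}
Considering $\alpha(l)+1$ equally spaced points on the segment from $x$ to $p$, we see that $r_0\le\alpha(l)/(l+1)$ for every $l$. So $r_0\le b_\alpha$.

Let $l\ge k$. If $l+1<4(k+1)$, Proposition~\ref{packing} gives
$$\Fl(k)\le\Fl(l)\le\alpha(l)\le16\,\alpha(l)\Big(\frac{k+1}{l+1}\Big)^2.$$
If $l+1\ge4(k+1)$, take a maximal subset of $B$ whose mutual distances exceed $\frac1{l+1}$. It has at most $\alpha(l)$ points, and the closed balls of radius $\frac1{l+1}$ around them cover $B$. Their diameters are at most $\frac2{l+1}\le\frac1{2k+2}$, so $\cH^2_{1/(2k+2)}(B)\le4\alpha(l)/(l+1)^2$. By Proposition~\ref{area},
$$\Fl(k)\le2b_\alpha(k+1)+128\,\alpha(l)\Big(\frac{k+1}{l+1}\Big)^2.$$
This inequality thus holds for all $l\ge k$, and we take the infimum.
\end{proof}

We can now state the main result.

\begin{theorem}\label{main}
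Let $b>0$, $\alpha:\N\to\N^*$, $\theta:\N\to\N$, $M:\N\to(0,\infty)$ and $A:\N\to[0,\infty)$, and use the notation of Table~\ref{table}. Suppose that
\begin{enumerate}[(a)]
\item $X$ is a complete CAT(0) space and $f:X\to(-\infty,+\infty]$ is a convex lsc proper function with a minimizer $p$;
\item $(x_n)$ is the proximal point algorithm with arbitrary positive weights $(\gamma_n)$, starting from a point $x$ with $d(x,p)\le b$;
\item $\alpha$ is a modulus of total boundedness for the closed ball $B$ of radius $d(x,p)$ around $p$.
\end{enumerate}
Then the following hold.
\begin{enumerate}[(i)]
\item $\Fl(k)\le\Lambda_{b,\alpha}(k)$ for all $k$, and $\Psi^*_{b,\alpha}$ is a rate of metastability for $(x_n)$. In particular, so is $(k,g)\mapsto\tg^{(\alpha(k)-1)}(0)$.
\item Suppose that $\theta$ is a rate of divergence for $\sum_n\gamma_n$ and that $M(k)\ge\max_{l\le k}\gamma_l$ for all $k$. Then for all $k$ and $g$ there is an $N\le\Omega^*_{b,\theta,M,\alpha}(k,g)$ which satisfies \eqref{meta} and
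$$d(x_i,J_{\gamma_lf}x_i)\le\frac1{k+1}\quad\text{for all }i\ge N\text{ and }l\le k.$$
\item If, instead of (c), one only assumes that $A$ is a modulus of area for $B$, then the first sentence of (i) and all of (ii) remain true with $\Lambda'_{b,A}$ in place of $\Lambda_{b,\alpha}$ throughout.
\end{enumerate}
\end{theorem}
\begin{proof}
Part (i) follows from Propositions~\ref{packing} and \ref{scales} and Lemma~\ref{fl-meta} with $L=0$. For (ii), apply Lemma~\ref{fl-meta} with $L=L_{b,\theta,M}(k)$. If $i\ge L$, then $\sigma_i\ge bM(k)(k+1)$, so Lemma~\ref{rates} gives $d(x_i,J_{\gamma_lf}x_i)\le\gamma_lb/\sigma_i\le\frac1{k+1}$ for $l\le k$. For (iii), take the bound on $\Fl(k)$ from Proposition~\ref{area}.
\end{proof}

\begin{table}[ht!]
\centering
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{|l|}
\hline
$\Psi^*_{b,\alpha}(k,g):=\tg^{(\Lambda_{b,\alpha}(k))}(0)$\\
$\Omega^*_{b,\theta,M,\alpha}(k,g):=\tg^{(\Lambda_{b,\alpha}(k))}(L_{b,\theta,M}(k))$\\
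$L_{b,\theta,M}(k):=\theta(\lceil bM(k)(k+1)\rceil)+1$\\
$\Lambda_{b,\alpha}(k):=\min\{\alpha(k)-1,\ \lfloor2b_\alpha(k+1)+128\,\hat\alpha(k)\rfloor\}$\\
$\Lambda'_{b,A}(k):=\lfloor2b(k+1)+32(k+1)^2A(2k+1)\rfloor$\\
with $\tg(n)=n+g(n)$ and $b_\alpha$, $\hat\alpha$ as in \eqref{hat}\\
\hline
\end{tabular}
\caption{The rates of Theorem~\ref{main}}\label{table}
\end{table}

Part (iii) also strengthens Theorem~\ref{bacak} itself.

\begin{corollary}\label{strong}
If $B$ has a modulus of area, then $(x_n)$ converges strongly, and its limit minimizes $f$ provided that $\sum_n\gamma_n=\infty$. If $\cH^2(B)<\infty$, then moreover $\Fl(k)=o(k^2)$.
\end{corollary}
\begin{proof}
Since every $\Fl(k)$ is finite, $(x_n)$ is Cauchy. If $\sigma_n\to\infty$, its limit is a minimizer by Lemma~\ref{rates} and lower semicontinuity.

The closure $Z$ of $\{x_n\mid n\in\N\}$ is countable, so $\cH^2(Z)=0$. The closed sets $\{z\in B\mid d(z,Z)\le\frac1{4k+4}\}$ contain $B_k$ and decrease to $Z$. If $\cH^2(B)<\infty$, their measures tend to $0$, and Proposition~\ref{area} gives $\Fl(k)=o(k^2)$.
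\end{proof}

We add some comments on the relation with the earlier rates.
\begin{enumerate}[(i)]
\item The rate $\Psi^*$ involves neither $\theta$ nor $M$. In $\Omega^*$ they are used once, outside the iteration.
\item For $b\ge1$ and constant $g\equiv G\ge1$, each step of the recursion in \cite[Theorem 3.5]{LeuSip17} at least squares the previous value, and the resulting rate is at least $2^{2^{\alpha(4k+3)-1}}$. Ours is at most $G(\alpha(k)-1)$.
\item Starting the iteration at $\theta(\lceil b^2(k+1)/2\rceil)+1$ gives, by Lemma~\ref{rates}, an $N$ satisfying \eqref{meta} and $f(x_i)\le\min(f)+\frac1{k+1}$ for all $i\ge N$. This is the conclusion of \cite[Theorem 4.1(ii)]{LeuSip18}, now without a majorant of the weights.
\item The infima in \eqref{hat} need not be computable, but each may be replaced by any one of its terms. For rational $b$ and $M$ this gives primitive recursive functionals.
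\item In Theorem~\ref{main}, completeness serves only to ensure that the resolvents exist.
\end{enumerate}

\section{Lower bounds for the proximal point algorithm}\label{sec-lower}

Throughout this section, $(\gamma_n)$ is any fixed sequence of positive weights with $\sum_n\gamma_n=\infty$. We first show that the algorithm can imitate successive projections onto nested convex sets, and then choose these sets inside a cone. Making a trajectory turn in stages, on ever longer time scales and with little loss of norm, is the idea behind the Hilbert space counterexamples of Baillon \cite{Bai78}, G\"uler \cite{Gul91} and Hundal \cite{Hun04}. Part (ii) of the next lemma is a variant of finite termination at sharp minima \cite{Fer91}.

\begin{lemma}\label{tools}
Let $f,f':X\to\R$ be convex and continuous, and let $u\in X$, $\gamma>0$ and $c\ge0$.
\begin{enumerate}[(i)]
\item If $f-f'$ is $c$-Lipschitz, then $d(J_{\gamma f}u,J_{\gamma f'}u)\le\gamma c$.
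\item If $K$ is nonempty, closed and convex and $f(y)\ge f(P_Ky)+c\,d(y,K)$ for all $y\in X$, then $d(J_{\gamma f}u,K)\le\max\{0,d(u,K)-\gamma c\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $y:=J_{\gamma f}u$.

(i) Put $y':=J_{\gamma f'}u$. Adding \eqref{res} for $f$, tested at $y'$, and for $f'$, tested at $y$, we get
$$d^2(y,y')\le\gamma\big((f-f')(y')-(f-f')(y)\big)\le\gamma c\,d(y,y').$$

(ii) Put $y':=P_Ky$ and $u':=P_Ku$. By \eqref{res} and \eqref{proj},
\begin{align*}
d^2(u,y')&\ge d^2(u,y)+d^2(y,y')+2\gamma c\,d(y,y'),\\
d^2(y,u')&\ge d^2(y,y')+d^2(y',u').
\end{align*}
Adding these and using \eqref{quad} gives $d^2(y,y')+\gamma c\,d(y,y')\le d(u,u')d(y,y')$, which implies the claim.
\end{proof}

\begin{proposition}\label{imitate}
Let $\Delta>0$ with $\diam X\le\Delta$, and let $K_1\supseteq K_2\supseteq\cdots$ be a finite or infinite sequence of nonempty closed convex subsets of $X$. Given corresponding indices $0=n_0<n_1<\cdots$, put $\tau_j:=\sigma_{n_j}-\sigma_{n_{j-1}}$ and $c_j:=\Delta/\tau_j$, and assume that $\sum_jc_j<\infty$. Then
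$$f:=\sum_jc_j\,d(\cdot,K_j)$$
is convex and Lipschitz, and the proximal point algorithm for $f$, with any starting point, satisfies
\begin{equation}\label{error}
d(x_{n_j},P_{K_j}x_{n_{j-1}})\le\Delta\sum_{i>j}\frac{\tau_j}{\tau_i}\quad\text{for each }j\ge1.
\end{equation}
\end{proposition}
\begin{proof}
Only \eqref{error} needs proof. Let $y\in X$. We have $d(P_{K_j}y,K_i)=0$ for $i\le j$. For $i>j$ we have $d(P_{K_j}y,K_i)\le d(y,K_i)$, because $P_{K_j}$ is nonexpansive and fixes $K_i$ pointwise. So Lemma~\ref{tools}(ii) applies with $K=K_j$ and $c=c_j$. As $c_j\tau_j=\Delta$, we obtain $x_{n_j}\in K_j$. This also holds for $j=0$, with $K_0:=X$.

Fix $j\ge1$ and let $f_j:=\sum_{i\le j}c_i\,d(\cdot,K_i)$ and $w:=P_{K_j}x_{n_{j-1}}$. The segment from $x_{n_{j-1}}$ to $w$ lies in $K_{j-1}$. Each of its points $z$ satisfies $d(z,K_j)=d(z,w)$, hence $f_j(z)=c_jd(z,w)$. For such a $z$, any $y\in X$ and $t:=d(z,y)$,
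$$\gamma f_j(y)+\frac12d^2(z,y)\ge\gamma c_j\max\{0,d(z,w)-t\}+\frac12t^2,$$
with equality when $y$ lies between $z$ and $w$. Minimizing over $t$, we see that $J_{\gamma f_j}$ moves $z$ towards $w$ by the distance $\min\{\gamma c_j,d(z,w)\}$. Since $c_j\tau_j=\Delta$, the resolvents $J_{\gamma_nf_j}$, $n_{j-1}\le n<n_j$, applied in turn, take $x_{n_{j-1}}$ to $w$.

The resolvents $J_{\gamma_nf}$ take the same point to $x_{n_j}$. By nonexpansiveness and Lemma~\ref{tools}(i), step $n$ increases the distance between the two orbits by at most $\gamma_n\sum_{i>j}c_i$. Summing over $n$ gives \eqref{error}.
\end{proof}

Let $\cC$ be the Euclidean cone over the half-line. Its points are the pairs $(\rho,\varphi)$ with $\rho,\varphi\ge0$, those with $\rho=0$ being identified to an apex $o$, and
$$d^2\big((\rho,\varphi),(\rho',\varphi')\big)=\rho^2+\rho'^2-2\rho\rho'\cos\min\{|\varphi-\varphi'|,\pi\}.$$
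As a Euclidean cone over a complete CAT(1) space, $\cC$ is a complete CAT(0) space \cite[I.5.9 and II.3.14]{BriHae99}. If $|\varphi-\varphi'|<\pi$, the geodesic between the two points is a straight segment in the flat sector between them. Otherwise it passes through $o$ and has length $\rho+\rho'$. So for each closed real interval $I$, the set $\cC_I:=\{(\rho,\varphi)\mid\varphi\in I\}$, which contains $o$, is closed and convex. We need two further facts.
\begin{enumerate}[(C1)]
\item If $\varphi\le\psi$, the projection of $(\rho,\varphi)$ onto $\cC_{[\psi,\infty)}$ is
$$\big(\rho\cos\min\{\psi-\varphi,\pi/2\},\ \psi\big).$$
\item If $I$ has length $1$ and $0<\delta\le2R$, then $\{(\rho,\varphi)\mid\rho\le R,\ \varphi\in I\}$ is covered by at most $16R^2/\delta^2$ sets of diameter at most $\delta$.
\end{enumerate}
The first is read off the distance formula. For the second, divide the ranges of $\rho$ and $\varphi$ into $\lceil2R/\delta\rceil\le4R/\delta$ equal parts each, and bound the distance by $|\rho-\rho'|+R|\varphi-\varphi'|$.

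By the pigeonhole principle, $\alpha$ is a modulus of total boundedness for any set which, for each $l$, is covered by at most $\alpha(l)$ sets of diameter at most $\frac1{l+1}$.

\begin{lemma}\label{chain}
Let $2b(k+1)>1$ and let $m$ be an integer with $1\le m\le2^{-14}\Lambda_{b,\alpha}(k)$. There are a compact CAT(0) space $X$ with modulus of total boundedness $\alpha$, a number $q\in\N^*$, closed convex sets $K_1\supseteq\dots\supseteq K_{mq}$ in $X$, and points $y_0\in X$ and $p\in K_{mq}$ with $d(y_0,p)\le b$, such that the points $y_j:=P_{K_j}y_{j-1}$ satisfy
$$d(y_j,y_{j+q})>\frac1{k+1}\quad\text{for }0\le j\le(m-1)q.$$
\end{lemma}
\begin{proof}
Suppose first that $m<b_\alpha(k+1)$. Let $X$ be the real interval $[0,b_\alpha]$, which has modulus $\alpha$ by \eqref{hat}. Take $q:=1$, $y_0:=0$, $K_j:=[jb_\alpha/m,b_\alpha]$ and $p:=b_\alpha$.

Otherwise $2^{14}m\le2m+128\,\hat\alpha(k)$, so $64m\le\hat\alpha(k)$. Put
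$$R:=\min\Big\{b,\frac1{2k+1}\Big\},\qquad X:=\{(\rho,\varphi)\in\cC\mid\rho\le R,\ \varphi\le4m\}.$$
Then $X$ is compact and convex, and $R\le\frac1{k+1}<2R$. For $l<k$ we have $\diam X\le2R\le\frac1{l+1}$. For $l\ge k$, (C2) covers $X$ by at most
$$64mR^2(l+1)^2\le\hat\alpha(k)\Big(\frac{l+1}{k+1}\Big)^2\le\alpha(l)$$
sets of diameter at most $\frac1{l+1}$. So $X$ has modulus $\alpha$.

For $q\ge3$, let $K_j:=X\cap\cC_{[4j/q,\infty)}$, $y_0:=(R,0)$ and $p:=o$. By (C1), $y_j=(R\cos^j(4/q),4j/q)$. Since $4>\pi$,
$$d(y_j,y_{j+q})\ge2R\cos^{mq}(4/q).$$
The right-hand side tends to $2R>\frac1{k+1}$ as $q\to\infty$, so any large $q$ will do.
\end{proof}

If $2b(k+1)\le1$, then $\diam B\le\frac1{k+1}$ and \eqref{meta} holds with $N=0$. In all other cases, the number of iterations in Theorem~\ref{main} is optimal up to an absolute constant factor.

\begin{theorem}\label{optimal}
Let $b>0$, $\alpha:\N\to\N^*$ and $k\in\N$ with $2b(k+1)>1$, and let $(\gamma_n)$ be positive weights with divergent sum. Put
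$$\mu:=\lfloor2^{-16}\Lambda_{b,\alpha}(k)\rfloor.$$
There are a compact CAT(0) space $X$ with modulus of total boundedness $\alpha$, a point $x\in X$ and a function $g_0:\N\to\N$ with the following property. For every nondecreasing $g\ge g_0$ there is a convex Lipschitz $f:X\to\R$, with a minimizer within distance $b$ of $x$, such that the proximal point algorithm starting from $x$ violates \eqref{meta} for every $N<\tg^{(\mu)}(0)$.
\end{theorem}
\begin{proof}
If $\mu=0$, take a one-point space. Otherwise apply Lemma~\ref{chain} with $m:=4\mu$, and set $x:=y_0$ and $\Delta:=\diam X$. Choose $\eta>0$ with $d(y_j,y_{j+q})>\frac1{k+1}+2\eta$ for all $j\le(m-1)q$, and an integer $Q\ge\Delta(mq)^2/\eta$.

Let $t_0:=0$ and let $t_{s+1}$ be the least $n>t_s$ with $\sigma_n\ge(Q+1)\sigma_{t_s}$. Call the $t_s$ {\it grid points}. Let $g_0(N)$ be least such that $[N,N+g_0(N)]$ contains $q+1$ grid points.

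Let $g\ge g_0$ be nondecreasing and put $N_s:=\tg^{(s)}(0)$. We mark $0$ and, for each $s\in[1,\mu]$, the last $q+1$ grid points not exceeding $N_s$ and the first $q+1$ grid points exceeding $N_s$. List the marked points as $0=n_0<n_1<\dots<n_\nu$. Then $\nu\le2(q+1)\mu\le mq$.

Let $f$ be given by Proposition~\ref{imitate} for these indices and $K_1,\ldots,K_\nu$. It is nonnegative and vanishes at $p$. For $i>j\ge1$ we have $\tau_i\ge Q\sigma_{n_{i-1}}\ge Q\tau_j$, so each error in \eqref{error} is at most $\Delta mq/Q$. Projections being nonexpansive, induction gives $d(x_{n_j},y_j)\le j\Delta mq/Q\le\eta$. Hence
\begin{equation}\label{far}
d(x_{n_j},x_{n_{j+q}})>\frac1{k+1}\quad\text{whenever }j+q\le\nu.
\end{equation}

Now let $N<N_\mu$, say $N_{s-1}\le N<N_s$ with $s\in[1,\mu]$. As $g$ is nondecreasing, $[N,N+g(N)]$ contains $N_s$. Suppose it contains $a$ grid points not exceeding $N_s$ and $a'$ exceeding $N_s$. Then $a+a'\ge q+1$, because $g\ge g_0$. So it contains at least $\min\{a,q+1\}+\min\{a',q+1\}\ge q+1$ marked points, and thus both $n_j$ and $n_{j+q}$ for some $j$. By \eqref{far}, \eqref{meta} fails for $N$.
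\end{proof}

For such $g$, the least rate of metastability valid for all instances with data $b$, $\alpha$ and $(\gamma_n)$ therefore lies between
$$\tg^{(\lfloor2^{-16}\Lambda_{b,\alpha}(k)\rfloor)}(0)\quad\text{and}\quad\tg^{(\Lambda_{b,\alpha}(k))}(0).$$
For constant weights the grid is geometric, so $g_0$ grows only linearly. Some growth condition on $g$ is needed: for $g\equiv1$, \eqref{sum} provides an $N\le b^2(k+1)^2$ regardless of $\alpha$.

The examples above depend on $k$. The next construction treats all scales with a single sequence.

\begin{proposition}\label{spiral}
Let $R_0>R_1>\cdots$ be positive reals. There are a closed convex subset $X$ of $\cC$ with
\begin{equation}\label{inside}
X\subseteq\bigcup_{s\in\N}\{(\rho,\varphi)\mid\rho\le R_s,\ 4s\le\varphi\le4s+6\},
\end{equation}
a convex Lipschitz $f:X\to\R$ minimized at $o$, a starting point $x\in X$ and indices $i_0<i_1<\cdots$ such that $d(x_{i_s},x_{i_{s+1}})>R_s/8$ for all $s$.
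\end{proposition}
\begin{proof}
The set
$$X:=\{z\in\cC\mid d(z,o)\le R_0\text{ and }d(z,\cC_{[0,4s]})\le R_s\text{ for all }s\}$$
is closed and convex, with diameter at most $\Delta:=2R_0$. For each $s$ it contains all $(\rho,\varphi)$ with $\rho\le R_s$ and $\varphi\le4s+4$. A point $(\rho,\varphi)$ with $\varphi\ge4s+2$ is at distance $\rho$ from $\cC_{[0,4s]}$, which proves \eqref{inside}.

Every $\lambda\in(0,1)$ is the product of the cosines of finitely many angles in $(0,\pi/2)$ with sum $4$. Indeed, start with $q\ge3$ equal angles such that $\cos^q(4/q)>\lambda$. Increase one of them towards $\pi/2$, keeping the others equal and the sum fixed. The product then tends continuously to $0$.

We can therefore choose angles $\eta_1,\eta_2,\ldots$ in $(0,\pi/2)$ and indices $0=j_0<j_1<\cdots$ such that
$$\varphi_j:=\sum_{i=1}^j\eta_i,\qquad\rho_j:=\frac{R_0}2\prod_{i=1}^j\cos\eta_i$$
satisfy $\varphi_{j_s}=4s$ and $\rho_{j_s}=R_s/2$. Note that $(\rho,\varphi_j)\in X$ whenever $\rho\le2\rho_j$.

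Put $K_j:=X\cap\cC_{[\varphi_j,\infty)}$ and $e_j:=2^{-j-2}\rho_{j+1}\sin\eta_{j+1}$. Choose $n_1<n_2<\cdots$ successively so that $\tau_i\ge2^i\Delta\tau_j/e_j$ for $1\le j<i$. Proposition~\ref{imitate} gives a function $f\ge0$ with $f(o)=0$. Set $x:=w_0:=(\rho_0,0)$ and $w_j:=P_{K_j}x_{n_{j-1}}$ for $j\ge1$. By \eqref{error}, $d(x_{n_j},w_j)\le e_j$ for all $j$.

We claim that
$$w_j=(\lambda_j\rho_j,\varphi_j)\quad\text{with}\quad|\lambda_j-1|\le\frac12-2^{-j-1}.$$
This is clear for $j=0$. If it holds for $j$, the distance from $w_j$ to $\cC_{[\varphi_{j+1},\infty)}$ is $\lambda_j\rho_j\sin\eta_{j+1}>e_j$, so $x_{n_j}$ lies outside this set. By (C1) and nonexpansiveness, its projection onto this set lies on the ray $\varphi=\varphi_{j+1}$, within $e_j$ of $(\lambda_j\rho_{j+1},\varphi_{j+1})$. It is thus of the form $(\lambda_{j+1}\rho_{j+1},\varphi_{j+1})$ with $|\lambda_{j+1}-\lambda_j|\le2^{-j-2}$. This point belongs to $X$, so it equals $w_{j+1}$, and the claim is proved.

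Let $i_s:=n_{j_s}$. Since $4>\pi$, $\lambda_j\ge\frac12$ and $e_j\le\rho_j/4$, we conclude that
$$d(x_{i_s},x_{i_{s+1}})\ge\frac14(\rho_{j_s}+\rho_{j_{s+1}})>\frac{R_s}8,$$
as required.
\end{proof}

\begin{theorem}\label{single}
Let $(\gamma_n)$ be positive weights with divergent sum.
\begin{enumerate}[(i)]
\item For every real $D>2$ there are a compact CAT(0) space with a modulus of total boundedness $\alpha(k)=O(k^D)$, a convex Lipschitz function on it and a starting point such that $\Fl(k)\ge\lfloor((k+1)/8)^D\rfloor$ for all $k$. In particular, $(x_n)$ has infinite length.
\item There are a bounded complete CAT(0) space on which $\cH^2$ is $\sigma$-finite, a convex Lipschitz function on it which has a minimizer, and a starting point such that $(x_n)$ does not converge strongly.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Take $R_s:=(s+1)^{-1/D}$ in Proposition~\ref{spiral}. Each $s$ with $s+1\le((k+1)/8)^D$ contributes a fluctuation.

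Let $\delta:=\frac1{k+1}$. The union of the sectors in \eqref{inside} with $2R_s\le\delta$ has diameter at most $\delta$. By (C2), the remaining ones are covered by at most
$$\frac{96}{\delta^2}\sum_{1\le n<(2/\delta)^D}n^{-2/D}\le\frac{96D\,2^{D-2}}{D-2}\,(k+1)^D$$
sets of diameter at most $\delta$. This gives the modulus, and $X$ is compact since it is complete.

(ii) Take $R_s:=1+\frac1{s+1}$. Then $(x_n)$ is not Cauchy, and $X$ is covered by countably many bounded flat sectors.
\end{proof}

Dimension two is thus the threshold in both the qualitative and the quantitative results.
\begin{enumerate}[(i)]
\item Finite area implies strong convergence (Corollary~\ref{strong}), while $\sigma$-finite area does not.
\item If $\alpha(k)=O(k^D)$ with $D<2$, then $\hat\alpha=0$ and $\Fl(k)\le2b(k+1)$.
\item If $\alpha(k)$ is of order $k^2$, the optimal uniform number of iterations is of order $k^2$ (Theorems~\ref{main} and \ref{optimal}). Here $\cH^2(B)<\infty$, so each individual sequence has $\Fl(k)=o(k^2)$.
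\item For $D>2$, the bound $O(k^D)$ is attained by a single sequence at all scales.
\end{enumerate}

\end{document}
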